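\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill\rule{2.25mm}{2.25mm}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Ordinal axioms for $k$-additive welfare functions:\\ an expected utility theorem of every degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, for every $k$, the preference relations over finitely supported distributions that are represented by the expectation of a function of $k$ independent draws. This model is expected utility for $k=1$ and quadratic utility for $k=2$, and it contains the Gini welfare function and the $k$-additive OWA operators. The set of outcomes is arbitrary, with at least three elements. Besides weak order and mixture continuity, one ordinal axiom is enough. It involves $2k+2$ comparisons, and its version with $k$ comparisons does not suffice. For a non-trivial relation, the representation of least order is unique up to positive affine transformations. The main step is that a mixture continuous weak order on a convex body has a polynomial representation of degree at most $k$ as soon as it has one on any two segments.

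{\bf Classification code: D63, D71, D81.}
\end{abstract}

\section{Introduction}

Expected utility, and its counterpart in social welfare, the utilitarian average, evaluate a distribution by looking at one outcome at a time. Many useful criteria are not of this kind. The Gini welfare function, for instance, is the expected income of the poorer of two people drawn at random.

The $k$-additive capacities of Grabisch \cite{gra97} organize such interactions in a hierarchy, in which at most $k$ individuals interact. Building on Weymark \cite{wey81}, Ben Porath and Gilboa \cite{bg94} and Gajdos \cite{gaj02}, Miranda, Grabisch and Gil \cite{mgg05} asked what this restriction means for preferences. Their answers assume that welfare is a Choquet integral, hence linear in incomes once the ranking of individuals is fixed. Moreover, their general axiom of $k$-additivity is an identity between values of the welfare function itself. They regard this as a drawback, and suggest that it could be removed by asking the decision maker for intensities of preference.

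Without the Choquet integral, the idea of $k$-additivity leads to the functionals
\begin{equation}\label{model}
V(P)=\sum_{y_1,\ldots,y_k}u(y_1,\ldots,y_k)\,P(y_1)\cdots P(y_k),
\end{equation}
where $P$ is a distribution of outcomes and $u$ is arbitrary. The welfare of a society is then the mean welfare of a random group of $k$ people, so it can be estimated without bias from $k$ observations \cite{hal46}. For $k=1$, the preferences of this form are described by the expected utility theorem \cite{hm53}. The case $k=2$ goes back to Machina \cite{mac82}. Chew, Epstein and Segal \cite{ces91} derived it from mixture symmetry, together with assumptions that exclude linear indifference sets, and Epstein and Segal \cite{es92} applied it to social welfare. For $k\geq3$ we know of no axiomatization.

Our purpose is to give one for every $k$. Consider two lotteries over societies that cannot be told apart by observing $k$ people from the society that is drawn. Suppose that their branches are matched in pairs of equal probability. The axiom says that if all the pairs but one are indifferent, so is the last. We prove that a mixture continuous weak order on the finitely supported distributions over three or more outcomes has the form (\ref{model}) if and only if it satisfies this axiom for $2k+2$ pairs (Theorem \ref{main}). No comonotonic additivity, monotonicity, convexity or differentiability is assumed. Intensities of preference are not needed as data, since the representation of least order turns out to be cardinal. The number of pairs is optimal within a factor of two.

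The axiom is a cancellation condition in the tradition of Scott \cite{sco64}. On $N$ outcomes, the usual linear algebra for such conditions calls for as many as $\binom{N+k-1}{k}$ comparisons. With $2k+2$ comparisons it only gives a polynomial scale on each pair of segments of distributions, and these scales have no apparent relation to one another. The heart of the paper is the proof that a single scale works everywhere (Theorem \ref{twoseg}). This is false for one segment instead of two.

Section 2 collects notations and known results, and Section 3 presents the axiom. We then build the representation in three stages: on two segments (Section 4), on a small open set (Section 5), and everywhere (Section 6). Section 7 returns to the Gini index and to OWA operators, and Section 8 concludes.

\section{Basic concepts and notations}

Throughout, $k\geq1$ is an integer and $Y$ is a set of at least three outcomes (prizes, incomes, incomes together with personal characteristics, etc.). We denote by $\D$ the set of finitely supported probability distributions on $Y$, and by $\delta_y$ the distribution concentrated at $y$. For a finite $Z\subseteq Y$, $\Delta(Z)$ is the simplex of distributions supported in $Z$. The law of $k$ independent draws from $P$ is $P^k$. Given a finite society $f=(f_1,\ldots,f_n)\in Y^n$ and a non-empty group $A\subseteq\{1,\ldots,n\}$, we write $P_A=|A|^{-1}\sum_{i\in A}\delta_{f_i}$.

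\begin{definition}
A function $V:\D\to\R$ is {\bf at most $k$-additive} if it has the form (\ref{model}) for a symmetric function $u:Y^k\to\R$, called its {\bf kernel}. The {\bf order} of a non-constant $V$ is the least such $k$.
\end{definition}

Since probabilities add up to one, a polynomial of degree at most $k$ on $\Delta(Z)$ is the restriction of a unique homogeneous polynomial of degree $k$. Hence $V$ is at most $k$-additive if and only if it is a polynomial of degree at most $k$ on each $\Delta(Z)$, and its kernel is then unique.

The name agrees with the one used for capacities. Indeed, for any finite society,
$$|A|^k\,V(P_A)=\sum_{i_1,\ldots,i_k\in A}u(f_{i_1},\ldots,f_{i_k}),$$
so the M\"obius transform of this set function vanishes on groups of more than $k$ people. For $n=k$, M\"obius inversion gives
\begin{equation}\label{polar}
u(f_1,\ldots,f_k)=\frac1{k!}\sum_{\emptyset\neq A\subseteq\{1,\ldots,k\}}(-1)^{k-|A|}\,|A|^k\,V(P_A).
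\end{equation}

Let $\succeq$ be a binary relation on a convex set, with symmetric part $\sim$ and asymmetric part $\succ$. It is {\bf non-trivial} if $\succ$ is not empty. A function $V$ {\bf represents} it on a subset if $P\succeq Q\Leftrightarrow V(P)\geq V(Q)$ on that subset. A {\bf segment} is the set of mixtures of two distinct points, and a {\bf convex body} is a compact convex subset of $\R^d$ with non-empty interior. We use the first two axioms of Herstein and Milnor \cite{hm53}.

\begin{itemize}
\item {\bf A1.} Weak order: $\succeq$ is complete and transitive.
\item {\bf A2.} Mixture continuity: for every $R$ and every segment $I$, the sets $\{P\in I\mid P\succeq R\}$ and $\{P\in I\mid R\succeq P\}$ are closed in $I$.
\end{itemize}

As segments are connected, these axioms give the usual intermediate value properties. If $P\succeq R\succeq Q$, some mixture of $P$ and $Q$ is indifferent to $R$. If $P\succ Q$, infinitely many pairwise non-indifferent mixtures are ranked strictly between $P$ and $Q$.

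We shall need three classical results.

\begin{proposition}[Kempisty \cite{kem32}]\label{kem}
Let $F$ be a real function on an open box of $\R^d$, continuous in each variable separately. If the preimage of an open set is not empty, it contains an open box.
\end{proposition}

\begin{theorem}[L\"uroth, Gordan, Noether; see {\cite[Ch.~1]{sch00}}]\label{lur}
Let $\mathbb K$ be $\R$ or $\CC$. A field between $\mathbb K$ and $\mathbb K(x_1,\ldots,x_d)$ that has transcendence degree one over $\mathbb K$ and contains a non-constant polynomial equals $\mathbb K(w)$ for some polynomial $w$. The polynomials in this field are the elements of $\mathbb K[w]$.
\end{theorem}

A property holds for a {\bf general} line of $\CC^d$ if it holds on a dense Zariski open set of affine lines. Such a set contains a dense set of real lines, in the usual topology.

\begin{theorem}[Bertini; see \cite{jou83}, {\cite[II.6]{sha13}}, {\cite[Th.~3.3.1]{laz04}}]\label{ber}
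Let $S$ be a smooth irreducible complex variety.
\begin{enumerate}
\item Let $\varphi:S\to\Gamma$ be a dominant morphism to a smooth curve, such that the function field $\CC(\Gamma)$ is algebraically closed in $\CC(S)$. After removing finitely many fibres, $\varphi$ is smooth and its non-empty fibres are irreducible.
\item The preimage of a general line under a dominant morphism $S\to\CC^d$ is irreducible.
\end{enumerate}
\end{theorem}

Finally, a {\bf Nash function} on an open box is a real analytic function that is algebraic over $\R(x_1,\ldots,x_d)$. Such a function is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial \cite{bcr98}.

\section{The sampling axiom}

\begin{definition}
The pairs $(P_1,Q_1),\ldots,(P_m,Q_m)$ of distributions are {\bf $k$-balanced} if there are $\lambda_1,\ldots,\lambda_m>0$ such that
$$\sum_{j=1}^m\lambda_jP_j^k=\sum_{j=1}^m\lambda_jQ_j^k.$$
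\end{definition}

We introduce the following axiom, together with a stronger version.

\begin{itemize}
\item {\bf A3(k,m).} Sampling consistency: if $m$ pairs are $k$-balanced and $P_j\sim Q_j$ for all $j<m$, then $P_m\sim Q_m$.
\item {\bf A3'(k,m).} If $m$ pairs are $k$-balanced and $P_j\succeq Q_j$ for all $j$, then $P_j\sim Q_j$ for all $j$.
\end{itemize}

Under {\bf A1} the second axiom implies the first. Each of them covers shorter lists, since pairs $(P,P)$ can be added.

To interpret them, let the $\lambda_j$ add up to one. One policy leads to society $P_j$ with probability $\lambda_j$, and another leads to $Q_j$ in the same event. An observer meets $k$ random members of the resulting society. Balance means that what she sees has the same law under both policies. If welfare is only a matter of groups of $k$ people, one policy cannot be as good as the other in every event and better in one.

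Two well-known axioms are special cases. The identity
$$Q+2\left(\tfrac12P+\tfrac12R\right)=P+2\left(\tfrac12Q+\tfrac12R\right)$$
shows that {\bf A3(1,2)} contains the independence axiom of \cite{hm53}. Next, let $R_\alpha=\alpha P+(1-\alpha)Q$. For $\alpha>1/2$ we have
$$(2\alpha-1)Q^2+R_\alpha^2=(2\alpha-1)P^2+R_{1-\alpha}^2.$$
So {\bf A3(2,2)} contains the mixture symmetry of \cite{ces91}, which asks that $P\sim Q$ imply $R_\alpha\sim R_{1-\alpha}$.

\begin{proposition}\label{nec}
A relation represented by an at most $k$-additive function satisfies {\bf A1}, {\bf A2} and {\bf A3'(k,m)} for every $m$.
\end{proposition}

\begin{pf}
Integrating the kernel against the balance identity gives $\sum_j\lambda_j(V(P_j)-V(Q_j))=0$. If no term is negative, all of them vanish. The other two axioms are clear.
\end{pf}

The number of comparisons has to grow with $k$, as a weighted utility in the sense of Chew \cite{che83} shows.

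\begin{proposition}\label{lower}
Let $y_1\neq y_2$ be outcomes, and let $\succeq$ be represented by $U(P)=P(y_1)/(1+P(y_2))$. Then $\succeq$ satisfies {\bf A1}, {\bf A2} and {\bf A3'(k,k)} for every $k$, and it has an affine representation on each segment. However, there is no $k$ for which it has an at most $k$-additive representation.
\end{proposition}

\begin{pf}
On a segment, $U$ is continuous, and it is constant or strictly monotone. This gives {\bf A2} and the affine representations.

Suppose that $k$ pairs violate {\bf A3'(k,k)}. Let $\nu$ be the signed measure on $\D$ obtained by adding a mass $\lambda_j$ at each $P_j$ and a mass $-\lambda_j$ at each $Q_j$. Its support has at most $2k$ points, and it annihilates the polynomials of degree at most $k$. Also, $\int\psi\circ U\,d\nu>0$ for every strictly increasing $\psi:\R\to\R$.

Let $R$ be in the support, and suppose that each line through $R$ contains at most $k$ other points of the support. List these other points line by line, and group them by their position in the list modulo $k$. Each group has at most two points, taken from different lines. So some affine function vanishes on the group and not at $R$. The product of these functions has degree at most $k$ and is not annihilated by $\nu$, which is impossible.

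Hence every point of the support lies on a line containing at least $k+2$ of them. Two such lines would need $2k+3$ points, so the support lies in one segment. On the support, an affine function therefore coincides with $\psi\circ U$ for some strictly increasing $\psi$. This contradicts $\int\psi\circ U\,d\nu>0$.

Finally, take a third outcome $y_3$ and use the coordinates $(P(y_1),P(y_2))$ on $\Delta(\{y_1,y_2,y_3\})$. The indifference sets lie on the lines through $(0,-1)$. A polynomial that is constant on each of these sets equals its value at $(0,-1)$ on the interior of the triangle. It is thus constant, and does not represent $\succeq$.
\end{pf}

\section{Characterization on two segments}

In this section {\bf A1} and {\bf A2} are assumed. We draw from the sampling axiom the only consequence that will be used later.

\begin{definition}
Two segments $I,J$ {\bf overlap} if there are $P,Q\in I$ and $P',Q'\in J$ such that $P'\sim P\succ Q\sim Q'$.
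\end{definition}

Thus it is the welfare levels that overlap, and the segments need not meet. Each of them then has infinitely many points that are indifferent to points of the other. A segment overlaps itself if $\succeq$ is non-trivial on it. Consider the following property:

\begin{itemize}
\item {\bf T(k).} On the union of any two overlapping segments, $\succeq$ is represented by a function that is a polynomial of degree at most $k$ along each of them.
\end{itemize}

The next lemma allows us to pass from indifference to preference.

\begin{lemma}\label{gen}
Let $\Xi$ be either a convex body or the disjoint union of copies of two overlapping segments. Let $w:\Xi\to\R$ be a non-constant polynomial on each of the one or two pieces. Let $\A$ be a set of polynomials in $w$ such that
\begin{enumerate}
\item $x\sim y$ if and only if $a(x)=a(y)$ for all $a\in\A$;
\item $bw=a$ for some $a,b\in\A$ with $b\neq0$.
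\end{enumerate}
Then $w$ or $-w$ represents $\succeq$ on $\Xi$.
\end{lemma}

\begin{pf}
By the first condition, $w(x)=w(y)$ implies $x\sim y$. Write $b=\beta(w)$. By both conditions, $x\sim y$ implies $w(x)=w(y)$, unless $w(x)$ is one of the finitely many roots of $\beta$. In the case of two segments, their images under $w$ therefore meet. So in both cases $w(\Xi)$ is an interval, and it is the image of one or two segments.

The relation $\succeq$ induces a weak order on this interval, whose upper and lower sets are closed by {\bf A2} and compactness. Only finitely many points of the interval are indifferent to another point.

Suppose that $c<c'$ are indifferent, and take $c''\in(c,c')$ not indifferent to them. Each of the infinitely many levels strictly between those of $c$ and $c''$ is attained both in $(c,c'')$ and in $(c'',c')$, a contradiction. Hence no two distinct points are indifferent. By the intermediate value property, the induced order is the usual order or its reverse.
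\end{pf}

\begin{proposition}\label{AtoT}
If $\succeq$ on $\D$ satisfies {\bf A1}, {\bf A2} and {\bf A3(k,2k+2)}, then it satisfies {\bf T(k)}.
\end{proposition}

\begin{pf}
Let $I,J$ be overlapping segments in some $\Delta(Z)$, with affine parameters $s$ and $t$. Let $\Pi$ be the space of restrictions to $I\cup J$ of the polynomials of degree at most $k$, so that $\dim\Pi\leq2k+2$. For $P,Q\in I\cup J$, define the linear form $e_{PQ}(V)=V(P)-V(Q)$ on $\Pi$. These forms vanish on constants, so they span a space of dimension at most $2k+1$.

Suppose that $e_{PQ}$ is in the span of the forms of indifferent pairs. Reversing some pairs if necessary, we get $e_{PQ}+\sum_j\lambda_je_{P_jQ_j}=0$, where the sum has at most $2k+1$ terms, $\lambda_j>0$ and $P_j\sim Q_j$. Applying this to the polynomials $R\mapsto R(y_1)\cdots R(y_k)$ shows that the pairs are $k$-balanced. Hence $P\sim Q$. By duality, any two non-indifferent points of $I\cup J$ are separated by an element of $\Pi$ that is constant on the indifference classes of $I\cup J$.

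Let $\A$ be the algebra of all pairs $(p(s),q(t))$ of real polynomials, of any degree, that are constant on the indifference classes of the disjoint union of $I$ and $J$. We have just shown that it satisfies the first condition of Lemma \ref{gen}. Since the segments overlap, the projections of $\A$ to $\R[s]$ and to $\R[t]$ are injective. So their images have isomorphic fields of fractions.

By Theorem \ref{lur}, the first field is $\R(p_0)$ for a polynomial $p_0$. Let $q_0\in\R(t)$ correspond to $p_0$. Every element of $\A$ is $(g(p_0),g(q_0))$ for a polynomial $g$. Apply this to a non-constant element coming from $\Pi$. It follows that $q_0$ has no finite pole, so it is a polynomial, and that $p_0$ and $q_0$ have degrees between $1$ and $k$. Finally, $w=(p_0,q_0)$ is a quotient of two elements of $\A$, and Lemma \ref{gen} applies.
\end{pf}

\section{Characterization on a small open set}

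In this section $D\subseteq\R^d$ is a convex body, $d\geq2$, and $\succeq$ is a non-trivial relation on $D$ satisfying {\bf A1}, {\bf A2} and {\bf T(k)}. We find an open set on which $\succeq$ has an algebraic representation, and then a polynomial one.

The first lemma adapts the classical determinant argument for separately algebraic functions \cite{bm48}.

\begin{lemma}\label{sepalg}
Let $\tau$ be a separately continuous real function on an open box. Suppose that, along each line parallel to an axis, the graph of $\tau$ lies in the zero set of a non-zero polynomial in two variables of degree at most $k$. Then $\tau$ is a Nash function on some smaller open box.
\end{lemma}

\begin{pf}
We use induction on the dimension, starting from the trivial dimension zero. Write the points as $(x,y)$ with $x\in\R$. For fixed $y$, consider the matrix with entries $x^a\tau(x,y)^b$. Its rows are indexed by $x$, and its columns by the pairs $(a,b)$ with $a+b\leq k$. By hypothesis the columns are linearly dependent.

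Let $r$ be the largest rank of these matrices. Choose rows $x_1,\ldots,x_r$ and $r$ columns whose minor $M(y)$ is non-zero for some $y$. By Proposition \ref{kem}, we can shrink the box so that $M$ never vanishes. By induction, we can shrink it again so that all the $\tau(x_j,\cdot)$ are Nash functions.

Add one more column and an arbitrary row $x$. The resulting minor is zero. Expanding it along the new row gives
$$F(x,y,\tau(x,y))=0,$$
where $F(x,y,z)$ is a polynomial in $(x,z)$. Its coefficients are Nash functions of $y$, and one of them is $\pm M(y)$. The zero set of $F$ is semialgebraic with empty interior. So the graph of $\tau$ lies in the zero set of a non-zero square-free polynomial $G(x,y,z)$, necessarily of positive degree in $z$.

Take a smaller box on which the leading coefficient and the discriminant of $G$ with respect to $z$ do not vanish. There the real roots of $G$ are finitely many Nash functions with disjoint graphs. By separate continuity, $\tau$ is one of them.
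\end{pf}

\begin{proposition}\label{nash}
On some open box $B\subseteq D$, the relation $\succeq$ is represented by a non-constant Nash function $\tau$.
\end{proposition}

\begin{pf}
By {\bf T(k)}, on a segment where $\succeq$ is non-trivial it is represented by a non-constant polynomial. This has two consequences. First, no indifference class has an interior point, as is seen by joining such a point to a point outside the class. Second, there is a segment $I=\{R_t\mid0\leq t\leq1\}$, with affine parameter $t$, along which preference is strictly increasing.

Put $\tau(x)=0$ if $R_0\succeq x$, and $\tau(x)=1$ if $x\succeq R_1$. Otherwise define $\tau(x)$ by $x\sim R_{\tau(x)}$. By {\bf A2}, $\tau$ is continuous on every segment. Moving slightly from $R_{1/2}$, we find an interior point of $D$ at which $0<\tau<1$. By Proposition \ref{kem}, these inequalities hold on an open box $B\subseteq D$, and $\tau$ represents $\succeq$ there.

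Let $\ell$ be a line, with affine parameter $t$, such that $\tau$ is not constant on $\ell\cap B$. Then $\ell\cap D$ overlaps $I$. By {\bf T(k)}, we have $p(\tau)=q(t)$ on $\ell\cap B$, with $p$ and $q$ non-constant polynomials of degree at most $k$. So Lemma \ref{sepalg} applies. The resulting Nash function is not constant, because indifference classes have no interior point.
\end{pf}

We now have to compare the scales given by different pairs of lines. For this we pass to complex points, where the correspondence between two general lines is irreducible. The resulting argument is close in spirit to the theory of equations $p(s)=q(t)$ in \cite{fm69}.

Let $S$ be an irreducible complex variety with an \'etale morphism $\pi:S\to\CC^d$. Let $\varphi:S\to\Gamma$ be a smooth morphism to a smooth irreducible projective curve, whose non-empty fibres are irreducible. The points of $\Gamma$ will play the role of welfare levels. We call a line $\ell$ {\bf admissible} if $C_\ell:=\pi^{-1}(\ell)$ is an irreducible curve on which $\varphi$ is not constant.

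\begin{lemma}\label{irr}
A general line is admissible. If $\ell$ is admissible, then a general line $\ell'$ has the following property. Let $p,q$ be polynomial functions on $\ell,\ell'$ such that $p(\pi(c))=q(\pi(c'))$ for infinitely many $(c,c')\in C_\ell\times C_{\ell'}$ with $\varphi(c)=\varphi(c')$. Then there is $g\in\CC(\Gamma)$ such that
$$p\circ\pi=g\circ\varphi\ \mbox{ on }C_\ell,\qquad q\circ\pi=g\circ\varphi\ \mbox{ on }C_{\ell'}.$$
\end{lemma}

An admissible line $\ell'$ with this property will be called a {\bf partner} of $\ell$.

\medskip
\begin{pf}
The first claim follows from Theorem \ref{ber}(2) and from $d\varphi\neq0$. For the second, let
$$S_\ell=\{(c,z)\in C_\ell\times S\mid\varphi(c)=\varphi(z)\}.$$
The projection $S_\ell\to C_\ell$ is smooth, hence open. It is onto and its fibres are irreducible. So $S_\ell$ is smooth and irreducible. As $\varphi(C_\ell)$ omits only finitely many points of $\Gamma$, the map $(c,z)\mapsto\pi(z)$ is dominant. By Theorem \ref{ber}(2), for a general $\ell'$ the curve
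$$\{(c,c')\in C_\ell\times C_{\ell'}\mid\varphi(c)=\varphi(c')\}$$
is irreducible. The equation $p(\pi(c))=q(\pi(c'))$ holds at infinitely many of its points, hence at all of them. Thus, over all but finitely many points of $\Gamma$, the functions $p\circ\pi$ and $q\circ\pi$ take one common value on the fibres of $C_\ell$ and $C_{\ell'}$. This value is a rational function on $\Gamma$, namely the normalized trace of $p\circ\pi$.
\end{pf}

The following proposition is the main step. Its last argument is a version, for curves, of the comparison of leading terms used for decompositions of polynomials \cite{eng41}.

\begin{proposition}\label{local}
There is a non-constant real polynomial $W$ that represents $\succeq$ on a non-empty open subset of $D$, and such that $\CC(W)$ is algebraically closed in $\CC(x_1,\ldots,x_d)$.
\end{proposition}

\begin{pf}
Take $B$ and $\tau$ from Proposition \ref{nash}. Let $K=\CC(x_1,\ldots,x_d,\tau)$, and let $E$ be the algebraic closure of $\CC(\tau)$ in $K$. Then $E=\CC(\Gamma)$ for a smooth projective curve $\Gamma$. We shall show that $E$ contains a non-constant polynomial in $x=(x_1,\ldots,x_d)$.

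{\it Step 1: the setting.} Take a smooth affine variety $S$ with function field $K$. After shrinking it and using Theorem \ref{ber}(1), the inclusions of $\CC(x)$ and $E$ in $K$ define morphisms $\pi$ and $\varphi$ as in Lemma \ref{irr}.

The coordinates of $S$ are elements of $K$, hence analytic functions on a smaller box $B$. They define a map $\sigma:B\to S$ with $\pi(\sigma(x))=x$. The function $\tau$ is the composition of $\varphi\circ\sigma$ with a non-constant rational function on $\Gamma$, and the latter is locally injective outside a finite set. Shrinking $B$ again, we obtain
\begin{equation}\label{level}
x\sim y\ \Longrightarrow\ \varphi(\sigma(x))=\varphi(\sigma(y)),\qquad x,y\in B.
\end{equation}

Let $\mathcal N$ be a non-empty open set of real lines $\ell$ such that all the sets $\tau(\ell\cap B)$ contain a common non-degenerate interval. Any two of these lines cut overlapping segments from $D$. We use the same letter for a real line and its complexification.

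{\it Step 2: a scale attached to each line.} Let $\ell\in\mathcal N$ be admissible, and let $\ell'\in\mathcal N$ be a partner of $\ell$. Property {\bf T(k)} gives non-constant polynomials $p$ and $q$ on these lines, of degree at most $k$. By (\ref{level}), they satisfy the hypothesis of Lemma \ref{irr}. So they come from one function $g\in E$.

Let $s$ be an affine parameter on $\ell$. Both $E$ and $\CC(s)$ are subfields of $\CC(C_\ell)$, and their intersection contains $p$. By Theorem \ref{lur}, this intersection is generated by an element $g_\ell\in E$ that is a polynomial in $s$ on $C_\ell$. The intersection does not depend on the partner. So we can fix one such $g_\ell$ for every admissible $\ell\in\mathcal N$. For any partner $\ell'\in\mathcal N$ of $\ell$, the function $g$ above is a polynomial in $g_\ell$ and also a polynomial in $g_{\ell'}$. Therefore
\begin{equation}\label{common}
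h(g_\ell)=\tilde h(g_{\ell'})\quad\mbox{on }\Gamma,
\end{equation}
where $h$ and $\tilde h$ are polynomials of degrees between $1$ and $k$, which depend on the pair.

{\it Step 3: one of these scales is a polynomial.} Suppose that no $g_\ell$, as an element of $K$, is in $\CC[x]$. Then, for a general line $\ell'$, the restriction of $g_\ell\circ\varphi$ to $C_{\ell'}$ is not a polynomial in the parameter of $\ell'$. Indeed, if $g_\ell\notin\CC(x)$, it takes at least two values on a general fibre of $\pi$. If $g_\ell\in\CC(x)\setminus\CC[x]$, it has a pole on a general line.

We can therefore choose admissible lines $\ell_1,\ell_2,\ldots$ in $\mathcal N$, one after the other, with the following properties. Write $g_i=g_{\ell_i}$. For $i<j$, the line $\ell_j$ is a partner of $\ell_i$, and $g_i\circ\varphi$ is not a polynomial in the parameter of $\ell_j$ on $C_{\ell_j}$. In particular,
\begin{equation}\label{distinct}
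g_i\mbox{ is not an affine function of }g_j,\qquad i<j.
\end{equation}

By (\ref{common}), all the $g_j$ have the same poles $z_1,\ldots,z_r$ on $\Gamma$. The orders of the poles of $g_j$ are those of $g_1$ multiplied by a common ratio of two integers between $1$ and $k$. Passing to a subsequence and renumbering, we may assume that these orders do not depend on $j$.

For $i<j$, the two polynomials in (\ref{common}) now have the same degree $e\leq k$. Comparing leading terms, we see that $(g_j/g_i)^e$ has the same non-zero value at all the poles. Multiply each $g_j$ by a constant so that $g_j/g_1$ equals $1$ at $z_1$. Its values at $z_2,\ldots,z_r$ are then roots of unity of order at most $k$. There are finitely many possibilities, so for some $i<j$ the ratio $g_j/g_i$ equals $1$ at every pole.

For this pair, $h$ and $\tilde h$ have the same degree $e$ and the same leading coefficient. Near each pole, (\ref{common}) gives
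$$(g_j-g_i)\left(g_j^{e-1}+g_j^{e-2}g_i+\cdots+g_i^{e-1}\right)=g_j^e-g_i^e=O\left(|g_i|^{e-1}\right).$$
The second factor on the left is asymptotic to $e\,g_i^{e-1}$. Hence $g_j-g_i$ has no pole on the compact curve $\Gamma$, and so it is constant. This contradicts (\ref{distinct}).

{\it Step 4: conclusion.} We have found a non-constant $G\in\CC[x]$ that is algebraic over $\CC(\tau)$. So $dG\wedge d\tau=0$ on $B$. As $\tau$ is real, the real or the imaginary part of $G$ is a non-constant real polynomial $V$ with $dV\wedge d\tau=0$.

By Theorem \ref{lur}, the algebraic closure of $\CC(V)$ in $\CC(x)$ is $\CC(W)$ for a polynomial $W$, and $V\in\CC[W]$. Normalize $W$ so that $W(0)=0$ and one of its coefficients is $1$. Its conjugate generates the same field, so it is an affine function of $W$, and by the normalization it equals $W$. Thus $W$ is real and $dW\wedge d\tau=0$. Near a point of $B$ where neither differential vanishes, $W$ is a strictly monotone function of $\tau$. It remains to change the sign of $W$ if necessary.
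\end{pf}

\section{Characterization for the general case}

We keep the assumptions of Section 5 and the polynomial $W$ of Proposition \ref{local}. A non-empty relatively open subset $O$ of $D$ is {\bf good} if, on $O$, $x\sim y$ is equivalent to $W(x)=W(y)$. We know that a good set exists.

\begin{lemma}\label{spread}
Let $I\subseteq D$ be a segment that meets a good set, and on which $W$ is not constant. Let $D_I$ be the interior, relative to $D$, of $\{x\in D\mid W(x)\in W(I)\}$. There is a non-constant real polynomial $h$ such that $h\circ W$ has degree at most $k$ and represents $\succeq$ on $D_I$.
\end{lemma}

\begin{pf}
By Theorem \ref{ber}(1), Lemma \ref{irr} applies with $\varphi=W$. Here $\Gamma$ is the projective line, $S$ is $\CC^d$ minus finitely many fibres of $W$, and $\pi$ is the inclusion. The line $\ell$ containing $I$ is admissible. Let $\mathcal L$ be a dense Zariski open set of partners of $\ell$ on which $W$ keeps its degree.

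Let $O$ be the good set. Let $O'$ consist of the points $x\in O$, interior to $D$, such that $W(x)$ is interior to $W(I\cap O)$. This is a non-empty open set.

Take a real line $\ell'\in\mathcal L$ meeting $O'$, and put $J=\ell'\cap D$. A whole interval of values of $W$ is attained both on $I\cap O$ and on $J\cap O$. Hence $I$ and $J$ overlap, and the polynomials $p,q$ given by {\bf T(k)} satisfy the hypothesis of Lemma \ref{irr}. So $p=h\circ W$ on $\ell$ and $q=h\circ W$ on $\ell'$, for a rational function $h$. Since $p$ is a non-constant real polynomial, so is $h$. Moreover, $\deg(h\circ W)=\deg q\leq k$. Thus $h\circ W$ represents $\succeq$ on $I$, and
\begin{equation}\label{match}
y\in I,\quad W(y)=W(x)\quad\Longrightarrow\quad y\sim x
\end{equation}
for every $x\in J$. We fix the polynomial $h$ obtained from one line $\ell'$, and use (\ref{match}) for all of them.

The union of the lines of $\mathcal L$ contains a dense Zariski open set $\Omega\subseteq\CC^d$. If $x\in D\cap\Omega$, the lines of $\mathcal L$ through $x$ form a non-empty Zariski open set of directions. One of them is therefore real and meets $O'$. So (\ref{match}) holds for every $x\in D\cap\Omega$.

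Now let $x\in D_I$ be arbitrary. On a segment from $x$ to a point of $D\cap\Omega$, choose $x_n\in D_I\cap\Omega$ tending to $x$. Choose $y_n\in I$ with $W(y_n)=W(x_n)$, so that $y_n\sim x_n$. Passing to a subsequence, $y_n$ tends to some $y\in I$ with $W(y)=W(x)$.

If $x\succ y$, take $z$ with $x\succ z\succ y$. By {\bf A2}, $x_n\succ z\succ y_n$ for large $n$, a contradiction. The case $y\succ x$ is excluded in the same way. So every point of $D_I$ is indifferent to a point of $I$ with the same value of $W$, and the lemma follows.
\end{pf}

We can now state the result on two segments.

\begin{theorem}\label{twoseg}
Let $\succeq$ be a non-trivial relation on a convex body $D\subseteq\R^d$, $d\geq2$, satisfying {\bf A1} and {\bf A2}. The following statements are equivalent:
\begin{enumerate}
\item $\succeq$ satisfies {\bf T(k)}.
\item $\succeq$ is represented on $D$ by a polynomial of degree at most $k$.
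\end{enumerate}
In this case there is a representation $V_D$ of degree at most $k$ such that every polynomial representation, of any degree, is a polynomial in $V_D$.
\end{theorem}

\begin{pf}
Clearly the second statement implies the first. Assume the first, and apply Lemma \ref{spread} to a segment inside a good set on which $W$ is not constant. The resulting $h$ is strictly monotone on some interval $(c,c')$ of values taken by $W$ on that segment. So the whole band $\{x\in D\mid c<W(x)<c'\}$ is good. The segment $I$ joining a minimum point of $W$ on $D$ to a maximum point meets this band, and $D_I=D$. A second application of the lemma gives the second statement.

Any polynomial representation $V$ is constant on the level sets of $W$ in a good set. So $dV\wedge dW=0$, and $V$ is algebraic over $\R(W)$. Let $\A$ be the real algebra generated by all the polynomial representations. By Theorem \ref{lur}, its field of fractions is $\R(w)$ for a polynomial $w$, and $\A\subseteq\R[w]$. In particular $\deg w\leq k$. By Lemma \ref{gen}, we can take $V_D=w$ or $V_D=-w$.
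\end{pf}

Putting these results together, we obtain the characterization.

\begin{theorem}\label{main}
Let $Y$ have at least three elements, let $k\geq1$, and let $\succeq$ be a binary relation on the set $\D$ of finitely supported distributions on $Y$. The following statements are equivalent:
\begin{enumerate}
\item $\succeq$ satisfies {\bf A1}, {\bf A2} and {\bf A3(k,2k+2)}.
\item $\succeq$ satisfies {\bf A1}, {\bf A2} and {\bf A3'(k,m)} for every $m$.
\item $\succeq$ is represented by an at most $k$-additive function.
\end{enumerate}
If they hold and $\succeq$ is non-trivial, a representation $V$ of least order is unique up to positive affine transformations. The representations of finite order are then exactly the functions $g\circ V$, where $g$ is a polynomial strictly increasing on $V(\D)$.

The equivalence fails if $2k+2$ is replaced by $k$ in the first statement.
\end{theorem}

\begin{pf}
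By Proposition \ref{nec}, the third statement implies the second, which implies the first. The last sentence follows from Proposition \ref{lower}.

Assume the first statement. A trivial relation is represented by a constant, so suppose that $\succeq$ is non-trivial on $\Delta(Z_0)$, with $Z_0$ finite and $|Z_0|\geq3$. For each finite $Z\supseteq Z_0$, regard $\Delta(Z)$ as a convex body in its affine hull. Proposition \ref{AtoT} and Theorem \ref{twoseg} give a representation $V_Z:=V_{\Delta(Z)}$ of degree at most $k$.

If $Z_0\subseteq Z\subseteq Z'$, then $V_{Z'}=g_{Z'Z}\circ V_Z$ on $\Delta(Z)$, for a unique polynomial $g_{Z'Z}$ of degree between $1$ and $k$. These polynomials satisfy $g_{Z'Z_0}=g_{Z'Z}\circ g_{ZZ_0}$. Choose $Z_1$ so that $g_{Z_1Z_0}$ has the largest possible degree. Then $g_{Z'Z}$ is affine and increasing whenever $Z_1\subseteq Z\subseteq Z'$.

Normalize each $V_Z$ with $Z\supseteq Z_1$ so that it agrees with $V_{Z_1}$ on $\Delta(Z_1)$. These functions then extend one another. They define a function $V$ on $\D$ that represents $\succeq$ and is at most $k$-additive.

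Let $V'$ be any representation of finite order. On each $\Delta(Z)$ with $Z\supseteq Z_1$, it is a polynomial in $V$. This polynomial is determined by its values on the interval $V(\Delta(Z_1))$, so it does not depend on $Z$. Thus $V'=g\circ V$ with $g$ strictly increasing on $V(\D)$. Conversely, every such function is a representation. Its order is $\deg g$ times the order of $V$, which proves the uniqueness claim.
\end{pf}

Under a stronger continuity assumption, the result extends to all distributions.

\begin{corollary}
Let $Y$ be a compact metric space with at least three points. Let $\succeq$ be a weak order on its Borel probability measures, with weakly closed upper and lower sets. Then {\bf A3(k,2k+2)} holds on $\D$ if and only if $\succeq$ is represented by $P\mapsto\int u\,dP^k$ for a continuous symmetric function $u$.
\end{corollary}

\begin{pf}
Necessity follows from Proposition \ref{nec}. For sufficiency, take $V$ from Theorem \ref{main}. Its range is an interval, so each set $\{V>c\}$ or $\{V<c\}$ is empty, equal to $\D$, or a strict upper or lower set in $\D$. Hence $V$ is weakly continuous, and its kernel $u$ is continuous by (\ref{polar}). The integral extends $V$ continuously to all the measures.

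The space of measures is connected, and $\D$ is dense in it. So if $P\succ Q$, there are $R,R'\in\D$ with $P\succ R\succ R'\succ Q$. Approximating $P$ and $Q$ from $\D$ gives $V(P)\geq V(R)>V(R')\geq V(Q)$. Conversely, if $V(P)>V(Q)$, take $R,R'\in\D$ with $V(P)>V(R)>V(R')>V(Q)$. Approximation now gives $P\succeq R\succ R'\succeq Q$.
\end{pf}

\section{Characterization of the Gini index and of $k$-additive OWA}

We now take $Y=\R$ and read outcomes as incomes. Consider two standard axioms.

\begin{itemize}
\item {\bf A4.} Equally distributed equivalent: $\delta_x\succ\delta_y$ whenever $x>y$, and each $P$ is indifferent to $\delta_{e(P)}$ for some $e(P)$ between the least and the greatest income of $P$.
\item {\bf A5.} Affine invariance: applying one map $y\mapsto\alpha y+\beta$, $\alpha>0$, to all the incomes of two distributions does not change their ranking.
\end{itemize}

\begin{proposition}\label{ede}
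Under {\bf A1}, {\bf A2}, {\bf A4} and {\bf A5}, axiom {\bf A3(k,2k+2)} holds if and only if $e$ is at most $k$-additive.
\end{proposition}

\begin{pf}
The function $e$ represents $\succeq$, so one direction is Proposition \ref{nec}. For the other, let $V$ be a representation of least order. Then $V=\psi\circ e$, where $\psi(y)=V(\delta_y)$ is strictly increasing. We may assume that $\psi(0)=0$ and $\psi(1)=1$.

By {\bf A5}, composing $V$ with an increasing affine change of incomes gives another representation of the same order. By Theorem \ref{main}, it is an affine function of $V$. Hence, with $\rho=\psi(1/2)$,
$$\psi\left(\tfrac{x+y}2\right)=(1-\rho)\psi(x)+\rho\,\psi(y),\qquad x<y.$$
This gives $\psi(1/4)=\rho^2$ and $\psi(3/4)=2\rho-\rho^2$. Taking $x=1/4$ and $y=3/4$, we get $\rho=3\rho^2-2\rho^3$. As $0<\rho<1$, it follows that $\rho=1/2$. An increasing function that preserves midpoints is affine, so $V=e$.
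\end{pf}

For $k=2$, rank dependence comes out as a conclusion.

\begin{corollary}\label{gini}
For a binary relation $\succeq$ on $\D$, with $Y=\R$, the following statements are equivalent:
\begin{enumerate}
\item $\succeq$ satisfies {\bf A1}, {\bf A2}, {\bf A3(2,6)}, {\bf A4} and {\bf A5}.
\item For some $\theta\in[-1,1]$, $\succeq$ is represented by
$$\sum_x xP(x)-\frac\theta2\sum_{x,y}|x-y|\,P(x)P(y).$$
\end{enumerate}
\end{corollary}

\begin{pf}
Assume the first statement. By Proposition \ref{ede}, $e$ has a kernel $u(x,y)$. By {\bf A5} and the uniqueness of the kernel, $u$ commutes with increasing affine maps. So $u(x,y)=x+(y-x)u(0,1)$ for $x\leq y$, which is the stated form with $\theta=1-2u(0,1)$. By {\bf A4}, the value $e(p\delta_1+(1-p)\delta_0)=p-\theta p(1-p)$ lies in $[0,1]$ for all $p\in[0,1]$. This forces $|\theta|\leq1$.

Conversely, for $|\theta|\leq1$ this kernel lies between $\min(x,y)$ and $\max(x,y)$ and commutes with increasing affine maps. This gives {\bf A4} and {\bf A5}, and Proposition \ref{nec} gives the other axioms.
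\end{pf}

When the mean is positive, this functional is the mean multiplied by $1-\theta G$, where $G$ is the Gini index. On societies of fixed size it has the form studied in \cite{bg94}. A related derivation of the Gini functional, from mixture symmetry and affine invariance, is due to Safra and Segal \cite{ss98}.

Finally, let $\gamma:[0,1]\to[0,1]$ be continuous and non-decreasing, with $\gamma(0)=0$ and $\gamma(1)=1$. Let $e(P)$ be the Choquet integral of income with respect to $\gamma\circ P$, as in Yaari \cite{yaa87}. On societies of size $n$, this is the OWA operator of the symmetric capacity $\mu_n(A)=\gamma(|A|/n)$. For this family the sampling axiom selects the same operators as the transfer axioms of \cite{gaj02,mgg05}.

\begin{corollary}
For the relation represented by this function $e$, the following statements are equivalent:
\begin{enumerate}
\item {\bf A3(k,2k+2)} holds.
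\item $\gamma$ is a polynomial of degree at most $k$.
\item For every $n$, the capacity $\mu_n$ is at most $k$-additive.
\end{enumerate}
\end{corollary}

\begin{pf}
The relation satisfies {\bf A1}, {\bf A2}, {\bf A4} and {\bf A5}, and $\gamma(p)=e(p\delta_1+(1-p)\delta_0)$. So the first statement implies the second, by Proposition \ref{ede}. Conversely, if $\gamma(p)=\sum_{j=1}^kc_jp^j$, then $e(P)$ is the expectation of $\sum_jc_j\min(y_1,\ldots,y_j)$ under $P^k$, and Proposition \ref{nec} applies.

The M\"obius transform of $\mu_n$ at a set of size $j$ is the $j$-th forward difference of $\gamma$ at $0$ with step $1/n$. It vanishes for all $j>k$ exactly when $\gamma$ agrees with a polynomial of degree at most $k$ on $\{0,1/n,\ldots,1\}$. Using nested grids and the continuity of $\gamma$, we get the equivalence of the last two statements.
\end{pf}

\section{Conclusions}

For mixture continuous weak orders over distributions, the restriction that at most $k$ individuals interact has a purely ordinal description. It is a single condition, by which $2k+1$ indifferences imply one more. It contains independence for $k=1$ and mixture symmetry for $k=2$, and it needs neither the Choquet integral nor difference measurement. As in the expected utility theorem, a cardinal scale is obtained from ordinal data.

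The price is the richness of the domain. We compare distributions with arbitrary real shares, and individuals can differ only through what is recorded in their outcomes. The proof uses this mixture structure throughout, and it does not apply to a fixed finite population.

The least number of comparisons that can replace $2k+2$ in Theorem \ref{main} remains to be found. It is $2$ for $k=1$ by \cite{hm53}, and in general we have placed it between $k+1$ and $2k+2$.

\begin{thebibliography}{99}

\bibitem{bg94} E. Ben Porath and I. Gilboa. Linear measures, the Gini index, and the income-equality trade-off. {\it J. Econom. Theory} 64 (1994), 443--467.

\bibitem{bcr98} J. Bochnak, M. Coste and M.-F. Roy. {\it Real Algebraic Geometry}. Springer, 1998.

\bibitem{bm48} S. Bochner and W. T. Martin. {\it Several Complex Variables}. Princeton University Press, 1948.

\bibitem{che83} S. H. Chew. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. {\it Econometrica} 51 (1983), 1065--1092.

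\bibitem{ces91} S. H. Chew, L. G. Epstein and U. Segal. Mixture symmetry and quadratic utility. {\it Econometrica} 59 (1991), 139--163.

\bibitem{eng41} H. T. Engstrom. Polynomial substitutions. {\it Amer. J. Math.} 63 (1941), 249--255.

\bibitem{es92} L. G. Epstein and U. Segal. Quadratic social welfare functions. {\it J. Political Economy} 100 (1992), 691--712.

\bibitem{fm69} M. D. Fried and R. E. MacRae. On curves with separated variables. {\it Math. Ann.} 180 (1969), 220--226.

\bibitem{gaj02} T. Gajdos. Measuring inequalities without linearity in envy: Choquet integrals for symmetric capacities. {\it J. Econom. Theory} 106 (2002), 190--200.

\bibitem{gra97} M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. {\it Fuzzy Sets and Systems} 92 (1997), 167--189.

\bibitem{hal46} P. R. Halmos. The theory of unbiased estimation. {\it Ann. Math. Statist.} 17 (1946), 34--43.

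\bibitem{hm53} I. N. Herstein and J. Milnor. An axiomatic approach to measurable utility. {\it Econometrica} 21 (1953), 291--297.

\bibitem{jou83} J.-P. Jouanolou. {\it Th\'eor\`emes de Bertini et applications}. Birkh\"auser, 1983.

\bibitem{kem32} S. Kempisty. Sur les fonctions quasicontinues. {\it Fund. Math.} 19 (1932), 184--197.

\bibitem{laz04} R. Lazarsfeld. {\it Positivity in Algebraic Geometry I}. Springer, 2004.

\bibitem{mac82} M. J. Machina. ``Expected utility'' analysis without the independence axiom. {\it Econometrica} 50 (1982), 277--323.

\bibitem{mgg05} P. Miranda, M. Grabisch and P. Gil. Axiomatic structure of $k$-additive capacities. {\it Math. Social Sci.} 49 (2005), 153--178. arXiv:0711.2489.

\bibitem{ss98} Z. Safra and U. Segal. Constant risk aversion. {\it J. Econom. Theory} 83 (1998), 19--42.

\bibitem{sch00} A. Schinzel. {\it Polynomials with Special Regard to Reducibility}. Cambridge University Press, 2000.

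\bibitem{sco64} D. Scott. Measurement structures and linear inequalities. {\it J. Math. Psychology} 1 (1964), 233--247.

\bibitem{sha13} I. R. Shafarevich. {\it Basic Algebraic Geometry 1}, third edition. Springer, 2013.

\bibitem{wey81} J. A. Weymark. Generalized Gini inequality indices. {\it Math. Social Sci.} 1 (1981), 409--430.

\bibitem{yaa87} M. E. Yaari. The dual theory of choice under risk. {\it Econometrica} 55 (1987), 95--115.

\end{thebibliography}

\end{document}
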